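# The Critical Weight Decay for Score Matching with Two-Layer ReLU Networks Has Order $n^{1/2-1/(2d)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Pilanci showed that univariate score matching with a two-layer ReLU network is a convex program when the weight decay satisfies $\beta\ge1$. We extend this equivalence to every dimension $d$ and every $\beta\ge0$, with biases and an optional skip connection, and we determine what replaces the constant $1$. For $n$ samples from a regular density in fixed dimension $d\ge2$, the smallest weight decay that keeps the objective bounded below has order $n^{(d-1)/(2d)}$. Learning the score takes more. Among choices $\beta=o(n)$, the fitted scores are consistent exactly when $\beta\gg n^{(d+1)/(2d+4)}$. At $\beta\asymp n^{(d+2)/(2d+5)}$ the network attains the minimax squared error $n^{-(d+3)/(2d+5)}$ over scores of bounded variation norm. None of these bounds loses a logarithmic factor.

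## 1 Introduction

A score-based sampler draws from a density $p$ by running the Langevin iteration
$$x^t=x^{t-1}+\eta\,s(x^{t-1})+\sqrt{2\eta}\,z^t,$$
where $z^t$ is standard Gaussian and $s$ is a network fitted to the score $\nabla\log p$. Score matching [2] fits $s$ from samples alone. Its empirical loss rewards negative divergence at the data points, however, and may be unbounded below.

Zhang and Pilanci [1, Theorem 3.1] reduced this training problem to a convex program for univariate data and weight decay $\beta\ge1$. Their multivariate version [1, Theorem 3.2] excludes biases, the skip connection and weight decay, and on generic data its value is $-\infty$ (Appendix B). This leaves the following question.

> **In dimension $d$, how much weight decay makes score matching a convex program with a finite value, and how much makes its solution approach the true score?**

We give an exact convex program for arbitrary data. For random data we show that it has the following regimes.

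| Weight decay | Outcome for $d\ge2$ |
|---|---|
| $\beta\ll n^{\frac{d-1}{2d}}$ | the objective is unbounded below |
| $n^{\frac{d-1}{2d}}\ll\beta\ll n^{\frac{d+1}{2d+4}}$ | the value is finite, but the score error diverges |
| $n^{\frac{d+1}{2d+4}}\ll\beta\ll n$ | the fitted scores are consistent |
| $\beta\asymp n^{\frac{d+2}{2d+5}}$ | the rate is minimax for scores of bounded variation norm |

## 2 Background

Convex reformulations of two-layer ReLU training were developed for scalar outputs by Pilanci and Ergen [3] and for vector outputs by Sahiner et al. [4]. Our program adapts their duality, and that of [1], to a multivariate loss containing a divergence. Our main contribution is the sharp analysis of its feasibility and of its solution.

Recent statistical guarantees for neural or general function classes control the divergence by constraining higher derivatives [5, 6], or avoid it by using the denoising loss [7]. We study the original loss, with weight decay as the only regularizer. To our knowledge, neither of the two thresholds above was known. Appendix A gives a closer comparison and the sources of our techniques.

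**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $|f|_X^2=\sum_{i=1}^n|f(x_i)|^2$. A matrix $Z\in\mathbb R^{n\times d}$ with rows $z_i$ is treated as a list of values at the data points. The positive constants $c,C$ may change between lines. We write $a\lesssim b$ for $a\le Cb$, and $a\ll b$ for $a/b\to0$.

## 3 Score Matching

### 3.1 Score Matching Problem and Neural Network Architectures

We consider networks
$$s(x)=\sum_{j=1}^m v_j(u_j^Tx+b_j)_++Vx+v_0,\qquad \|s\|:=\sum_{j=1}^m|u_j||v_j|.$$
Either $V=0$ (no skip connection) or $V$ is free, and all results hold in both cases. As in [1], the derivative of $t_+$ is taken to be $\mathbb 1\{t\ge0\}$. Both derivatives and $\|s\|$ therefore refer to the given parameters. The training loss is
$$L(s)=\mathbf{SM}(s)+\frac\beta2\sum_{j=1}^m\big(|u_j|^2+|v_j|^2\big),\qquad \mathbf{SM}(s)=\sum_{i=1}^n\Big(\operatorname{div}s(x_i)+\tfrac12|s(x_i)|^2\Big).$$
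Throughout, $m\ge nd+1$ and $p^*=\inf L$. The infimum need not be attained, so we call $s$ *trained* if $L(s)\le p^*+1$. This requires $p^*>-\infty$.

### 3.2 Convex Programs

**Arbitrary Data.** Let $\mathcal A$ be the set of $Z$ with $\sum_iz_i=0$ and, if there is a skip connection, also $\sum_iz_ix_i^T=-nI$. Define
$$\Delta(Z)=\sup_{|u|=1,\ b\in\mathbb R}\Big|\sum_{i=1}^n\mathbb 1\{u^Tx_i+b\ge0\}\big(u+(u^Tx_i+b)z_i\big)\Big|,\qquad \beta_c=\inf_{Z\in\mathcal A}\Delta(Z).$$

**Theorem 3.1.** *For all $d\ge1$, all data and all $\beta\ge0$,*
$$p^*=-\min\Big\{\tfrac12|Z|^2:\ Z\in\mathcal A,\ \Delta(Z)\le\beta\Big\},\tag{1}$$
*where $\min\emptyset=\infty$. The value is finite if and only if $\beta\ge\beta_c$. In that case the minimizer $Z^*$ is unique, and every network satisfies $|s-Z^*|_X^2\le2(L(s)-p^*)$.*

*On $\mathcal A$, the condition $\Delta(Z)\le\beta$ is equivalent to $O(n^d)$ explicit convex constraints of the form*
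$$|M(Z)Gy|\le\beta|Gy|\quad\text{for all }y\in\mathbb R^d_+,$$
*where $G$ and $M(Z)$ are $d\times d$ matrices and $M$ is affine.*

*Proof.* See Appendix C.2.

After squaring, each constraint says that a $d\times d$ matrix is copositive. For distinct univariate data and $V=0$, program (1) is the dual program of [1] and $\beta_c=1$. The width needed there drops from $4n$ to $n+1$.

**Random Data.** From now on we make the following assumption.

**Assumption 3.2.** The $x_i$ are i.i.d. from a positive $C^1$ density $p$ with all moments finite. Its score $s_0=\nabla\log p$ satisfies $|s_0(x)|\le\kappa(1+|x|)^\kappa$ for some $\kappa$.

This covers finite mixtures of nondegenerate Gaussians, and any compactly supported law convolved with a Gaussian. Fix $\delta\in(0,1)$. Constants, and the meaning of "large $n$", depend only on $d,\kappa,\delta$ and bounds on the moments. Our main result is the order of $\beta_c$.

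**Theorem 3.3.** *Let $d\ge2$. For large $n$, with probability at least $1-\delta$,*
$$c\,n^{\frac12-\frac1{2d}}\le\beta_c\le C\,n^{\frac12-\frac1{2d}}.$$

*Proof.* See Appendix C.3.

Thus a weight decay independent of $n$ suffices only in dimension one.

### 3.3 Score Prediction and Convergence Result

Define the approximation error
$$\operatorname{app}(t)=\inf_f\big\{\|f-s_0\|^2_{L^2(p)}+t\|f\|\big\},$$
where $f$ ranges over networks of any width. Networks are dense in $L^2(p)$ [21], so $\operatorname{app}(t)\to0$ as $t\to0$.

**Theorem 3.4.** *Let $d\ge1$ and let $\beta$ be deterministic. For large $n$, the following hold with probability at least $1-\delta$.*

*(i) If $n^{(d-1)/(2d)}\le\beta\le c\sqrt n$, every network trained with weight decay at most $\beta$ satisfies*
$$\frac1n|s-s_0|_X^2\ge c\,\frac{n^{d+1}}{\beta^{2d+4}}.$$

*(ii) Put $\bar d=\max(d,2)$. If $\beta\ge Cn^{(\bar d-1)/(2\bar d)}$, then $p^*$ is finite and every trained network satisfies*
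$$\frac1n|s-s_0|_X^2\le C\Big(\frac{n^{d+1}}{\beta^{2d+4}}+\frac1n+\operatorname{app}(\beta/n)\Big).$$

*Consequently, for a sequence $\beta=o(n)$, the following are equivalent:*

- *trained networks exist with probability tending to one, and $n^{-1}|s-s_0|_X^2\to0$ in probability;*
- $\beta\gg n^{(d+1)/(2d+4)}$.

*Proof.* See Appendix D.1.

Even in the univariate setting of [1], consistency therefore requires $\beta\gg n^{1/3}$.

Say that $s_0$ has *variation norm at most $B$* if it is an $L^2(p)$ limit of networks with $\|f\|\le B$. Then $\operatorname{app}(t)\le Bt$, and (i) and (ii) match on their common range up to $\beta\asymp n^{(d+2)/(2d+5)}$. At that point the prediction is also optimal away from the sample.

**Theorem 3.5.** *Let $d\ge1$, let $s_0$ have variation norm at most $B$, and take $\beta\asymp n^{(d+2)/(2d+5)}$. For large $n$, with probability at least $1-\delta$, every trained network satisfies*
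$$\|s-s_0\|^2_{L^2(p)}\le C_B\,n^{-\frac{d+3}{2d+5}}.$$
*Conversely, there are fixed $B$, $\kappa$ and moment bounds such that, for large $n$, every estimator has squared error at least $c\,n^{-(d+3)/(2d+5)}$ with probability at least $1/2$ under some density in this class.*

*Proof.* See Appendix D.2.

## 4 Conclusion and Future Work

Two-layer ReLU score matching is a convex program in every dimension. Boundedness, consistency and optimal estimation occur at three different powers of $n$. Our results concern fixed dimension and near-global minimizers. The dependence of the constants on $d$ remains open, as does the existence of a limit of $\beta_c/n^{(d-1)/(2d)}$.

## References

[1] F. Zhang, M. Pilanci. Analyzing neural network-based generative diffusion models through convex optimization. arXiv:2402.01965.

[2] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

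[3] M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.

[4] A. Sahiner, T. Ergen, J. Pauly, M. Pilanci. Vector-output ReLU neural network problems are copositive programs. *ICLR*, 2021.

[5] K. Yakovlev, A. Markovich, N. Puchkin. Implicit score matching meets denoising score matching. arXiv:2512.24378.

[6] T. Bonis, T. M. Pham Ngoc, V. C. Tran. Optimal score function estimation via derivative constraints. arXiv:2606.19084.

[7] F. Liu, Y. Yang, W. Zhu. Diffusion score estimation with shallow neural networks. arXiv:2610.27206.

[8] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[9] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.

[10] J. Gorham, L. Mackey. Measuring sample quality with Stein's method. *NeurIPS*, 2015.

[11] Y. Li, R. Turner. Gradient estimators for implicit models. *ICLR*, 2018.

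[12] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 1989.

[13] A. Giannopoulos. On some vector balancing problems. *Studia Math.*, 1997.

[14] J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[15] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.

[16] T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[17] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

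[20] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[21] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

## A More on Prior Work

The convergence theorem of [1] concerns Langevin sampling from the fitted density when $\beta$ is near $n$. It does not compare the fitted score with the true one. The work [5] uses GELU networks with constraints on higher derivatives, and [6] uses Sobolev classes. The exponent in Theorem 3.5 agrees with that of [6] at density smoothness $(d+5)/2$, although scores of bounded variation norm may have kinks. The rate $\widetilde O(n^{-(d+3)/(2d+3)})$ of [7] is for denoising at a fixed positive noise level, where regression labels are available.

The functional $\Delta$ is a Stein discrepancy [10], and estimating score values by making such a discrepancy small appears in [11]. The exponent in Theorem 3.3 is that of half-space discrepancy [8, 9], although here we choose real vectors at random points rather than signs.

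Lemma C.1 builds on the Gaussian balancing method of [12, 13]. The iteration in Lemma C.2 is modelled on partial colouring [9], which Siegel [14] applied to shallow networks. An analogue of that lemma for Sobolev spaces is in [15]. Lemma C.4 is a whole-space form of the embedding of Mao, Siegel and Xu [16].

## B Explanation for Unbounded Objective Value

The multivariate program of [1] minimizes
$$\tfrac12\Big|\sum_jD_jXW_j\Big|^2+\sum_j\operatorname{tr}(D_j)\operatorname{tr}(W_j),$$
where the $D_j$ are the patterns $\operatorname{diag}(\mathbb 1\{Xu\ge0\})$. Suppose that $d\ge2$, that $x_1\ne0$, and that no other $x_i$ is a multiple of $x_1$.

Choose a unit vector $u\perp x_1$ with $u^Tx_i\ne0$ for $i\ne1$. For small $\epsilon$, the patterns $D_\pm$ of $u\pm\epsilon x_1$ differ only in their first entry. Set $W_\pm=\mp t\,uu^T$ and all other $W_j=0$. The quadratic term vanishes and the linear term equals $-t$, so the value is $-\infty$.

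## C Proof in Section 3.2

### C.1 Technical Lemmas

Write a scalar network as
$$f(x)=a_0+u_0^Tx+\sum_{j\ge1}a_j\big[(u_j^Tx+b_j)_+-(b_j)_+\big],\qquad |u_j|=1\ (j\ge1),$$
so that $\|f\|=\sum_{j\ge1}|a_j|$. Define
$$\mathcal F_0=\{f:|u_0|+\|f\|\le1\},\qquad \mathcal F=\{f\in\mathcal F_0:|a_0|\le1\}.$$
Members of $\mathcal F_0$ are $1$-Lipschitz.

For an $\mathbb R^d$-valued measure $\nu$, put $\nu[f]=\int\nabla f^Td\nu$. Integration along a segment gives $f(x)-f(y)=\nu[f]$, where $\nu$ has total variation $|x-y|$ and does not depend on $f$. This remains valid for segments inside a kink hyperplane.

Let $\mathcal H$ consist of the closed half-spaces and $\mathbb R^d$. The letter $\varepsilon$ denotes independent uniform signs. Probability spaces are complete, so suprema over networks are measurable.

Besides textbook inequalities, we use three results. In the last two, $G$ is a standard Gaussian vector.

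- **Packing** (Haussler; see [17, Lemma 5.14]). For a probability measure on $\mathbb R^d$ and $0<t\le1$, a subfamily of $\mathcal H$ whose pairwise symmetric differences have measure at least $t$ has $O(t^{-d})$ members. The case of a general measure follows from the finite case by sampling.
- **Šidák's inequality** [18]. The probability that $G$ lies in an intersection of symmetric slabs is at least the product of their probabilities.
- **Gaussian conditioning.** Let $G'$ have the law of $G$ conditioned on a symmetric convex set $K$ of positive probability. There is a coupling with $\mathbb E|G-G'|^2\le2\log(1/\mathbb P(G\in K))$ [19]. Also $\mathbb E|y^TG'|^q\le\mathbb E|y^TG|^q$ for all $y$ and $q\ge1$ [20, Theorem 5.1].

**Lemma C.1 (balancing).** *Let $\nu_1,\dots,\nu_M$ be $\mathbb R^d$-valued measures with total variations $w_1,\dots,w_M$. For $k>0$ put*
$$\sigma^2=\sup_{H\in\mathcal H}\sum_i|\nu_i(H)|^2,\qquad \tau=|w|\,k^{-1/(2d)}.$$
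*There is a vector $e=e(\varepsilon)\in\mathbb R^M$ such that*

*(a) $\displaystyle\sup_{f\in\mathcal F_0}\Big|\sum_i(\varepsilon_i-e_i)\nu_i[f]\Big|\lesssim\min\big\{\tau,\ \sigma\sqrt{\log(2+\tau/\sigma)}\big\}$ for every $\varepsilon$;*

*(b) $\mathbb E|e|^2\lesssim k$;*

*(c) $(\mathbb E|y^Te|^q)^{1/q}\lesssim\sqrt q\,|y|$ for all $y$ and $q\ge1$.*

*Proof.* If $\sigma=0$, take $e=0$. Otherwise let
$$\Psi=\{(\nu_i(H)_l)_{i\le M}:H\in\mathcal H,\ l\le d\}.$$
Each vector $(\nu_i[f])_i$ lies in $d$ times the symmetric convex hull of $\Psi$.

Let $|\nu_i|$ be the variation measure. The probability measure $\bar\nu=|w|^{-2}\sum_iw_i|\nu_i|$ satisfies
$$\sum_i|\nu_i(H)-\nu_i(H')|^2\le|w|^2\,\bar\nu(H\triangle H').$$
Put $\sigma_j=2^{-j}\sigma$ and $\xi_j=\tau/\sigma_j$. By the packing bound, for $j\ge1$ the set $\Psi$ contains a $\sigma_j$-net $\Psi_j$ of size $O(k\xi_j^{2d})$. Set $\Psi_0=\{0\}$, and link each point of $\Psi_j$ to a point of $\Psi_{j-1}$ within distance $2\sigma_j$.

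Let $r_j^2=2\log(1+\xi_j^{2d+2})$. Let $K$ be the set of $y$ such that $|y^T\psi|\le2\sigma_jr_j$ for every $j\ge1$ and every link vector $\psi$ at level $j$. Since $\mathbb P(|G_1|>r)\le\exp(-r^2/2)$, Šidák's inequality gives
$$-\log\mathbb P(G\in K)\lesssim k\sum_j\xi_j^{2d}\log(1+\xi_j^{-2d-2})\lesssim k.$$
Here we used that the $\xi_j$ form a geometric sequence and that the summand decays polynomially at both $0$ and $\infty$.

For $y\in K$, summing along the links gives $\sup_{\psi\in\Psi}|y^T\psi|\le2\sum_j\sigma_jr_j$. This sum equals $2\tau\sum_jr_j/\xi_j\lesssim\tau$. It is also $O(\sigma\sqrt{\log(2+\tau/\sigma)})$, because $r_j^2\lesssim j+\log(2+\tau/\sigma)$.

Take the coupling $(G,G')$ above and set
$$e(\varepsilon)=\sqrt{\pi/2}\;\mathbb E[G-G'\mid\operatorname{sign}G=\varepsilon].$$
Then $\varepsilon-e\in\sqrt{\pi/2}\,K$ by convexity, which proves (a). Jensen's inequality gives (b) and (c). ∎

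The maps $e$ satisfying (a)–(c) form a compact convex set. When the $\nu_i$ are random, we choose its element of least norm, which is a measurable choice.

**Lemma C.2 (integration from random points).** *Let $y_1,\dots,y_N$ be i.i.d. from the uniform law $\lambda$ on $\Omega=[-1,2]^d$. For fixed $g\in L^8(\lambda)$ and $\eta\ge0$,*
$$\mathbb E\sup\Big\{|\lambda(gf)|:\ f\in\mathcal F_0,\ \frac1N\sum_if(y_i)^2\le\eta^2\Big\}\lesssim\|g\|_8\Big(\eta+N^{-\frac{d+3}{2\bar d}}\Big).$$

*Proof.* For $N<8$ this follows from the Lipschitz bound. Below, $\|\cdot\|_q$ is the norm in $L^q(\mathbb P\otimes\lambda)$.

*Step 1: nearest neighbours.* Call the first $\lfloor N/2\rfloor$ points centres. Let $\Pi x$ be the centre nearest to $x$, and let $\rho(x)=N^{-1/d}+|x-\Pi x|$. Since $\mathbb P(|x-\Pi x|>r)\le\exp(-cNr^d)$, the function $w_0=g\rho$ satisfies
$$\|w_0\|_8\lesssim N^{-1/d}\|g\|_8.\tag{2}$$

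Let $V_j$ be the Voronoi cell of the centre $y_j$, and let $N_j$ be the number of sample points in it. Given $y_j$, four fixed points $z_1,\dots,z_4$ all lie in $V_j$ with probability at most $\exp(-cN\max_a|z_a-y_j|^d)$. Integration gives $\mathbb E\lambda(V_j)^4\lesssim N^{-4}$, and hence $\mathbb EN_j^4\lesssim1$. Therefore
$$Y=1+\Big(\frac1N\sum_j\big[N^4\lambda(V_j)^4+N_j^4\big]\Big)^{1/6}$$
has $\mathbb EY^6\lesssim1$.

Write $f=f\circ\Pi+\rho\,r_f$. Then $r_f(x)=\nu_x[f]$ for a measure $\nu_x$ of total variation at most $1$. For every $f$ in the supremum, Hölder's inequality gives
$$\|f\circ\Pi\|_{L^{3/2}(\lambda)}\le\eta Y,\qquad\Big(\frac1N\sum_i|r_f(y_i)|^{3/2}\Big)^{2/3}\le2N^{1/d}\eta Y.\tag{3}$$
So $f\circ\Pi$ contributes $O(\eta\|g\|_8)$, and it remains to bound $\lambda(w_0r_f)$. For $d=1$, (2) and $|r_f|\le1$ finish the proof. Assume now that $d\ge2$.

*Step 2: replacing the weight by a smaller one.* From the remaining points take disjoint blocks of sizes $n_l=\lfloor2^{-l-1}N\rfloor$, for $1\le l\le J:=\lfloor\log_2N\rfloor-1$. Suppose $w_{l-1}$ is determined by the centres and the earlier blocks, and condition on these. Put $F_f=w_{l-1}r_f$.

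For each $y_i$ in block $l$, draw an independent copy $y_i'$ and a sign $\varepsilon_i$. Let $(z_i,z_i')$ equal $(y_i,y_i')$ if $\varepsilon_i=1$, and $(y_i',y_i)$ otherwise. The signs are independent of the pairs $(z_i,z_i')$.

Given these pairs, apply Lemma C.1 to the functionals $F_f(z_i)-F_f(z_i')$ with $k=2^{-l^2}n_l$. For all $f\in\mathcal F_0$,
$$\Big|\sum_i(1-\varepsilon_ie_i)\big(F_f(y_i)-F_f(y_i')\big)\Big|\lesssim k^{-\frac1{2d}}\Big(\sum_i\big[w_{l-1}(y_i)^2+w_{l-1}(y_i')^2\big]\Big)^{1/2}.$$
Let $\mathbb E'$ average over the copies and signs. Define
$$\alpha_i=1-\mathbb E'[\varepsilon_ie_i],\qquad\theta_l(x)=\frac1{n_l}\sum_i\mathbb E'[\varepsilon_ie_i\mid y_i'=x],\qquad w_l=\theta_lw_{l-1}.$$
Applying $\mathbb E'$ to the last inequality yields
$$\lambda(w_{l-1}r_f)=\lambda(w_lr_f)+\frac1{n_l}\sum_i\alpha_iw_{l-1}(y_i)r_f(y_i)+\operatorname{err}_l(f),\tag{4}$$
where, since $d\ge2$,
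$$\mathbb E\sup_{f\in\mathcal F_0}|\operatorname{err}_l(f)|\lesssim2^{\,l+l^2/4}\,N^{-\frac{d+1}{2d}}\,\|w_{l-1}\|_2.\tag{5}$$
By (b), (c) and Jensen's inequality, $\|\theta_l\|_2\lesssim2^{-l^2/2}$ and $\|\theta_l\|_q+\|\alpha_i\|_q\lesssim\sqrt q$.

*Step 3: summation.* Interpolation between $L^2$ and $L^{12}$ gives $\|\theta_l\|_3\lesssim2^{-0.3l^2}$. Interpolation between $L^2$ and $L^{24}$ gives $\|\theta_l\|_{12}\lesssim2^{-cl^2}$. By Hölder's inequality, $\|\theta_1\cdots\theta_{l-1}\|_{24}\le(Cl)^l$. Since $\frac12=\frac18+\frac13+\frac1{24}$ and $\frac14=\frac18+\frac1{12}+\frac1{24}$, we obtain
$$\|w_l\|_2\lesssim(Cl)^l2^{-0.3l^2}\|w_0\|_8,\qquad\|w_l\|_4\lesssim(Cl)^l2^{-cl^2}\|w_0\|_8.$$

Sum (4) over $l$ and take expected suprema. There are three contributions.

- By (5) and $0.3>1/4$, the errors total $O(N^{-(d+1)/(2d)}\|w_0\|_8)$.
- The final integral contributes at most $\|w_J\|_1\lesssim N^{-1}\|w_0\|_8$.
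- We have $\|\alpha_iw_{l-1}(y_i)\|_3\le\|\alpha_i\|_{12}\|w_{l-1}\|_4$. By Hölder's inequality and (3), the sample sums contribute at most $CN^{1/d}\eta\sum_l2^l\|w_{l-1}\|_4\lesssim N^{1/d}\eta\|w_0\|_8$.

The claim now follows from (2). ∎

For any $Z$ define
$$T_Z(s)=\sum_i\big(\operatorname{div}s(x_i)+z_i^Ts(x_i)\big),$$
and write $T_0$ when $z_i=s_0(x_i)$. The next lemma drives all our upper bounds. We will use that $p$ is bounded above and below on each fixed ball. This holds because $\log p$ is locally Lipschitz and some fixed ball has mass at least $1/2$.

**Lemma C.3 (empirical Stein inequality).** *Fix $h\in[n^{-1/\bar d},1]$. For large $n$, with probability at least $1-\delta$, every network of any width satisfies*
$$|T_0(s)|\le C_1\Big(\sqrt{nh}\,\|s\|+h^{-\frac{d+2}2}|s|_X\Big),\tag{6}$$
*where $C_1$ does not depend on $h$.*

*Proof.* It suffices to treat one output coordinate, say the first. Put $Df=\partial_1f+s_{0,1}f$. Integration by parts gives $\mathbb E\,Df(x_1)=0$.

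*Step 1: normalization.* The second moment matrix of $(1,x_1)$ is positive definite, and the non-affine part of $f$ is at most $\|f\||x|$ in absolute value. So with probability tending to one, all scalar networks satisfy
$$|a_0|+|u_0|\lesssim\|f\|+n^{-1/2}|f|_X.\tag{7}$$

Split the indices into halves $I_1,I_2$, and let $\mathcal G=\{f\in\mathcal F:\sum_{i\in I_2}f(x_i)^2\le nh^{d+3}\}$. On the event (7), dividing a nonzero $f$ by $C(\|f\|+n^{-1/2}h^{-(d+3)/2}|f|_X)$ places it in $\mathcal G$. By Markov's inequality and the same argument with the halves exchanged, it suffices to prove
$$\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{i\in I_1}Df(x_i)\Big|\lesssim\sqrt{nh}.\tag{8}$$

*Step 2: localization.* Divide the unit lattice cube centred at $z\in\mathbb Z^d$ into cubes $Q$ of side $\ell=1/\lceil(1+|z|)^\kappa\rceil$. On the concentric cube $3Q$ we have $\ell|s_0|\lesssim1$, so $p$ varies there by a bounded factor. Put
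$$\pi_Q=\int_Qp,\qquad R_Q=\frac{1+|z|}\ell,\qquad\mu=n\pi_Q,\qquad t=h\,\pi_Q^{-1/2}.$$
Symmetrization, conditionally on the points of $I_2$, bounds the left side of (8) by $2\sum_QW_Q$, where
$$W_Q=\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{i\in I_1,\ x_i\in Q}\varepsilon_iDf(x_i)\Big|.$$
We will show that
$$W_Q\lesssim R_Q\sqrt{\mu t}=R_Q\pi_Q^{1/4}\sqrt{nh}.\tag{9}$$
This proves (8). Indeed, $\pi_Q$ decays faster than every power of $|z|$, while $R_Q$ and the number of subcubes grow polynomially.

Let $x_Q$ be the lower corner of $Q$. Rescale $Q$ to $[0,1]^d$, and replace $f$ by $f(x_Q+\ell\,\cdot)/\ell$. The new $f$ belongs to $\mathcal F_0$ and satisfies $|f|\lesssim R_Q$ on $\Omega$. The operator $D$ becomes $\partial_1+\zeta$ with $|\zeta|\lesssim1$. Sums over $i$ now run over the $M$ points of $I_1$ in $Q$, and $\mathbb EM\le\mu$.

Suppose first that $t>1$. Write $Df(x_i)=\zeta(x_i)f(0)+\nu_i[f]$, where the $\nu_i$ have bounded total variation. Lemma C.1 with $k=1$ gives $W_Q\lesssim R_Q\sqrt\mu$, which implies (9).

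Assume from now on that $t\le1$. Since $\bar d\ge2$, we have $\mu t^{\bar d}\ge nh^{\bar d}\ge1$. In particular $\mu t^d\ge1$ and $\mu t\ge\sqrt\mu\ge1$.

*Step 3: balancing at each scale.* Let $\phi$ be a smooth even probability density supported in the unit ball. Put $t_j=2^{-j}t$ and $\phi_j=t_j^{-d}\phi(\cdot/t_j)$. Let $J\ge0$ be the first index with $t_J\le1/\mu$. Then $J\lesssim\log(2\mu)$ and $t_J\ge1/(2\mu)$. Decompose
$$f=\sum_{j=0}^Jf*\psi_j+(f-f*\phi_J),\qquad\psi_0=\phi_0,\quad\psi_j=\phi_j-\phi_{j-1}.$$

If $\psi$ is a compactly supported even signed measure of mass zero, then
$$D(f*\psi)(x)=\int\Big[\partial_1f(x+y)+\zeta(x)\int_0^1y^T\nabla f(x+ry)\,dr\Big]\psi(dy)=\nu_x[f],$$
and $\nu_x(\mathbb R^d)=0$. For $\psi=\psi_j$ with $j\ge1$, the measure $\nu_x$ has bounded total variation and is supported within distance $2t_j$ of $x$. Thus $\nu_x(H)=0$ unless $x$ is within $2t_j$ of the boundary of $H$. The same holds for the remainder $f-f*\phi_J$, with $j=J$.

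Let $S_j$ be the largest number of the $M$ points within distance $2t_j$ of a hyperplane. Inside the unit cube, every such slab is contained in one of $(C\mu)^C$ fixed slabs of width $O(t_j)$. Each of their counts has exponential moment at most $\exp(C\mu t_j)$. Hence
$$\mathbb ES_j\lesssim\mu t_j+\log(2\mu).$$
The remainder contributes $O(S_J)$ to the signed sum.

For $1\le j\le J$, apply Lemma C.1 to the functionals $D(f*\psi_j)(x_i)$ with $k_j=t^{-d}2^{-32(d+2)j}$, and call the resulting vector $e^{(j)}$. Here $\sigma\lesssim\sqrt{S_j}$ and $\tau\lesssim2^{Cj}\sqrt{Mt}$. The second bound in (a) is increasing in $\sigma$ and $\tau$, so it is at most
$$C\sqrt j\,\big(\sqrt{S_j}+2^{-j}\sqrt{Mt}\big).$$
The expected total of these errors and the remainder is
$$O\big(\sqrt{\mu t}+\log^2(2\mu)\big)=O(\sqrt{\mu t}).$$

With $e^{(0)}=\varepsilon$, what remains of the signed sum is $\int_\Omega gf$, where
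$$g=\sum_{j=0}^Jg_j,\qquad g_j(y)=\sum_ie_i^{(j)}\big(\partial_1\psi_j+\zeta(x_i)\psi_j\big)(x_i-y).$$
The function $g$ is independent of the points of $I_2$.

*Step 4: the size of $g$.* Norms are again taken in $L^q(\mathbb P\otimes\lambda)$. The kernel in $g_j$ is bounded by $Ct_j^{-d-1}\mathbb 1\{|x_i-y|\le t\}$. The number $M(y)$ of points within distance $t$ of $y$ is binomial. Since $\mu t^d\ge1$, it satisfies $\mathbb EM(y)^q\lesssim(\mu t^d)^q$ for $1\le q\le8$.

Put $\gamma_j=t_j^{d+1}(\mu t^d)^{-1/2}g_j$. Property (c), or Khintchine's inequality when $j=0$, gives $\|\gamma_j\|_{15}\lesssim1$. For $j\ge1$, the Cauchy–Schwarz inequality and (b) give
$$\|\gamma_j\|_1\lesssim\Big(\mathbb E\int_\Omega\sum_i(e_i^{(j)})^2\,\mathbb 1\{|x_i-y|\le t\}\,dy\Big)^{1/2}\lesssim\sqrt{t^dk_j}=2^{-16(d+2)j}.$$
As $\|\gamma_j\|_8^{16}\le\|\gamma_j\|_1\|\gamma_j\|_{15}^{15}$, we get $\|\gamma_j\|_8\lesssim2^{-(d+2)j}$. Summing over $j$,
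$$\|g\|_8\lesssim\sqrt\mu\,t^{-(d+2)/2}.\tag{10}$$

*Step 5: using the second half of the sample.* The data law dominates $c\pi_Q$ times the uniform law on $3Q$. Independent thinning of $I_2$ therefore gives $N\sim\operatorname{Bin}(|I_2|,c\pi_Q)$ points. Given $N$, they are i.i.d. uniform on $\Omega$ after rescaling.

By Chernoff's bound, $N\ge c'\mu$ except with probability $\exp(-c''\mu)$. In that case every rescaled $f\in\mathcal G$ has mean square on these points at most
$$\frac{nh^{d+3}}{N\ell^2}\lesssim\frac{R_Q^2h^{d+3}}{\pi_Q}\le R_Q^2\,t^{d+3}.$$
Apply Lemma C.2 conditionally on $g$ and $N$, and use $|f|\lesssim R_Q$ on the exceptional event. This gives
$$\mathbb E\sup_{f\in\mathcal G}\Big|\int_\Omega gf\Big|\lesssim\|g\|_8R_Q\Big(t^{\frac{d+3}2}+\mu^{-\frac{d+3}{2\bar d}}+\exp(-c''\mu)\Big)\lesssim\|g\|_8R_Q\,t^{\frac{d+3}2}.$$
Together with (10), this proves (9). ∎

**Lemma C.4 (smooth test functions).** *Let $f$ be smooth and supported in $Q_0=[1,2]^d$. There is a signed measure $\alpha$ on $\{|u|=1,\ b\le0\}$, of total variation $O(\|f\|_{H^{(d+3)/2}})$, such that for every $x\in\mathbb R^d$*
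$$f(x)=\int(u^Tx+b)_+\,d\alpha,\qquad\nabla f(x)=\int u\,\mathbb 1\{u^Tx+b\ge0\}\,d\alpha.$$

*Proof.* Fourier inversion in polar coordinates gives $f(x)=\int_{|u|=1}F_u(u^Tx)\,du$, where
$$F_u(t)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}|r|^{d-1}\hat f(ru)\exp(irt)\,dr.$$
We have $\|F_u''\|_1\lesssim\|F_u''\|_2+\|tF_u''\|_2$. Plancherel's theorem therefore gives
$$\Big(\int\|F_u''\|_1\,du\Big)^2\lesssim\int(1+|\xi|)^{d+3}\big(|\hat f|^2+|\nabla\hat f|^2\big)\,d\xi\lesssim\|f\|^2_{H^{(d+3)/2}}.$$
The last step holds because multiplication by a coordinate is bounded on Sobolev functions supported in $Q_0$.

Now insert Taylor's formula
$$F_u(t)=F_u(0)+F_u'(0)t+\int_0^\infty\big[F_u''(b)(t-b)_++F_u''(-b)(-t-b)_+\big]db$$
and its derivative in $t$. The affine terms integrate to $f(0)+\nabla f(0)^Tx=0$. ∎

Suppose in addition that $h\le1$ and that the derivatives of $f$ of each order $k\le d+3$ are $O(h^{1-k})$. Interpolation between $L^2$ and $H^{d+3}$ gives $\|f\|_{H^{(d+3)/2}}\lesssim h^{-(d+1)/2}$. Integrating the vector in the definition of $\Delta$ against $\alpha$, we obtain for every $Z$
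$$\Big|\sum_i\big(\partial_1f(x_i)+z_{i1}f(x_i)\big)\Big|\lesssim\Delta(Z)\,h^{-\frac{d+1}2}.\tag{11}$$

### C.2 Proof of Theorem 3.1

*Weak duality.* The functional $T_Z$ vanishes on all allowed maps $Vx+v_0$ exactly when $Z\in\mathcal A$. On a neuron $v(u^Tx+b)_+$ with $|u|=1$, it equals the inner product of $v$ with the vector in the definition of $\Delta$. Hence $Z$ is feasible in (1) if and only if $T_Z(s)+\beta\|s\|\ge0$ for all networks. Also
$$\mathbf{SM}(s)=\tfrac12|s-Z|_X^2-\tfrac12|Z|^2+T_Z(s).\tag{12}$$
The weight decay term is at least $\beta\|s\|$. So every feasible $Z$ satisfies
$$L(s)\ge\tfrac12|s-Z|_X^2-\tfrac12|Z|^2.\tag{13}$$

*Strong duality.* Over networks of all widths, the points
$$\Big((s(x_i))_i,\ \sum_i\operatorname{div}s(x_i)+\beta\|s\|\Big)\in\mathbb R^{nd+1}$$
form a convex cone $\mathcal K$. By Carathéodory's theorem for cones, each is realized with at most $nd+1$ neurons. Absorbing constant neurons into $v_0$ and rescaling the others so that $|u_j|=|v_j|$ makes the weight decay term equal to $\beta\|s\|$. Thus
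$$p^*=\inf_{(y,t)\in\mathcal K}\big(\tfrac12|y|^2+t\big)=\inf_{s\text{ of any width}}\big(\mathbf{SM}(s)+\beta\|s\|\big).\tag{14}$$

If $p^*$ is finite, separate $\mathcal K$ from the open convex set $U=\{\frac12|y|^2+t<p^*\}$. This gives a nonzero functional $\langle Z,y\rangle+at$ that is nonnegative on $\mathcal K$ and nonpositive on $U$. Letting $t\to-\infty$ shows $a\ge0$, and $a=0$ would force $Z=0$. So we may take $a=1$.

Then $Z$ is feasible, and the supremum over $U$ gives $p^*+\frac12|Z|^2\le0$. With (13), this proves (1) and the bound on $|s-Z^*|_X$. Uniqueness follows from strict convexity.

If $\mathcal A\ne\emptyset$, then $\beta_c$ is the supremum-norm distance from $0$ to a finite-dimensional affine space of bounded functions of $(u,b)$. It is therefore attained, and (1) is feasible exactly when $\beta\ge\beta_c$.

*Finite form.* Let $Z\in\mathcal A$. A small increase of $b$ preserves the activation pattern and moves the hyperplane off the data, after which $u$ can be perturbed. We may thus restrict the supremum in $\Delta$ to those $u$ for which distinct data points have distinct projections.

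For such $u$, the vector in $\Delta$ is affine in $b$ between consecutive breakpoints $-u^Tx_k$. It is constant on the two unbounded intervals, since $\sum_iz_i=0$. Its norm is therefore largest at a one-sided limit at a breakpoint. These limits are $M(Z)u$, with
$$M(Z)=NI+\sum_{i\in S}z_i(x_i-x_k)^T,\qquad S=\{i:u^T(x_i-x_k)>0\},$$
where $N=|S|$ or $N=|S|+\#\{i:x_i=x_k\}$.

For fixed $k$, the set $S$ is constant on each chamber cut out by the coordinate hyperplanes and the hyperplanes $(x_i-x_k)^\perp$ with $x_i\ne x_k$. Barycentric subdivision splits these chambers into simplicial cones $G\mathbb R^d_+$, one for each flag of faces. A flag is determined by $d-1$ ordered hyperplanes and $d$ choices of side, so there are at most $2^d(n+d)^{d-1}$ cones. The inequalities $|M(Z)u|\le\beta|u|$ extend to the closed cones by continuity. ∎

### C.3 Proof of Theorem 3.3

Let $h=n^{-1/d}$.

*Upper bound.* Suppose (6) holds and $\beta\ge C_1\sqrt{nh}$. By (12),
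$$L(s)\ge\tfrac12|s-s_0|_X^2-\tfrac12|s_0|_X^2-C_1h^{-(d+2)/2}|s|_X,$$
which is bounded below. Hence $\beta_c\le C_1n^{(d-1)/(2d)}$.

*Lower bound.* Place $\lfloor1/h\rfloor^d$ disjoint cubic cells of side $h$ in $Q_0$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. For the cell with centre $z$, let $\chi_z=\chi((\cdot-z)/h)$.

Call a cell *good* if it contains exactly one sample point $x^{(z)}$, and this point lies in its central cube of side $h/2$. Each cell is good with probability at least $c$. Changing one sample changes the number of good cells by at most two. By the Efron–Stein inequality, there are at least $c'n$ good cells with probability $1-O(1/n)$.

The function
$$f(x)=\sum_{z\text{ good}}(x-x^{(z)})_1\,\chi_z(x)$$
vanishes at every sample point, and $\sum_i\partial_1f(x_i)$ is the number of good cells. By (11), every $Z$ satisfies
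$$\Delta(Z)\gtrsim nh^{(d+1)/2}=n^{(d-1)/(2d)}.\qquad∎$$

## D Proof in Section 3.3

When several events are used together, we apply the corresponding bounds with a fixed fraction of $\delta$.

### D.1 Proof of Theorem 3.4

*Part (i).* Put $h=C_2\beta^2/n$, with $C_2\ge1$ chosen below. Then $nh^d\ge1$. By reducing $c$ in the condition $\beta\le c\sqrt n$, we can make $h$ as small as needed. Use the cells of Appendix C.3 with this $h$, and let
$$S_z=\sum_iD(h\chi_z)(x_i).$$

The summands are bounded, centred and have variance of order $h^d$. Hence $\mathbb ES_z^2\asymp nh^d$ and $\mathbb ES_z^4\lesssim(nh^d)^2$, so Hölder's inequality gives $\mathbb E|S_z|\gtrsim\sqrt{nh^d}$. By the Efron–Stein inequality, $\sum_z|S_z|$ has variance $O(n)$. With probability $1-O(h^d)$, therefore,
$$\sum_z|S_z|\ge c_1\sqrt n\,h^{-d/2}.$$

Apply (11) to $f=h\sum_z\operatorname{sign}(S_z)\chi_z$, which has $|f|_X\le h\sqrt n$. Whenever $\Delta(Z)\le\beta$,
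$$c_1\sqrt n\,h^{-d/2}\le\sum_iDf(x_i)\le C\beta h^{-(d+1)/2}+h\sqrt n\,|Z-s_0|_X.$$
Since $\beta h^{-1/2}=\sqrt{n/C_2}$, a large $C_2$ makes the first term on the right at most half of the left side. Thus $|Z-s_0|_X\gtrsim h^{-(d+2)/2}$.

This applies to $Z^*$ for every weight decay at most $\beta$ with finite $p^*$. A trained network has $|s-Z^*|_X\le\sqrt2$, and $h$ is small, so (i) follows.

*Part (ii).* Take $h=\min\{1,\beta^2/(4C_1^2n)\}$, which is at least $n^{-1/\bar d}$. On the event (6), $p^*$ is finite as in Appendix C.3. Let $s$ be trained and let $f$ be any network. By (14), (12) and (6),
$$\tfrac12|s-s_0|_X^2+\beta\|s\|\le\tfrac12|f-s_0|_X^2+\beta\|f\|+1+\tfrac\beta2\big(\|s\|+\|f\|\big)+C_1h^{-\frac{d+2}2}|s-f|_X.$$
The triangle inequality and Young's inequality give
$$|s-s_0|_X^2+\beta\|s\|\lesssim|f-s_0|_X^2+\beta\|f\|+1+(n/\beta^2)^{d+2}.\tag{15}$$
Choose a deterministic $f$ within $1/n$ of the infimum defining $\operatorname{app}(\beta/n)$. Markov's inequality for $|f-s_0|_X^2$ then proves (ii).

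*Consistency.* Sufficiency follows from (ii). For necessity, suppose that $\beta\le Kn^{(d+1)/(2d+4)}$ along a subsequence. Apply (i) at this upper value. With probability at least $1-\delta$, every trained network then has error at least $cK^{-2d-4}$. ∎

### D.2 Proof of Theorem 3.5

Put $\epsilon_n^2=n^{-(d+3)/(2d+5)}$.

*From the sample to the population.* We claim that, with probability at least $1-\delta$,
$$\|f\|^2_{L^2(p)}\lesssim n^{-1}|f|_X^2+\epsilon_n^2\qquad\text{for all }f\in\mathcal F.\tag{16}$$

Let $\rho^2=n^{-(d+1)/(2d+1)}$ and $R=\epsilon_n/\rho$, which is a positive power of $n$. Since $|f(x)|\le1+|x|$, the region $|x|>R$ contributes $O(1/n)$ to the left side. The functions $g=f\,\mathbb 1\{|x|\le R\}/(2R)$ form a symmetric convex class bounded by $1$.

Split the vector $(g(x_i))_{i:|x_i|\le R}$ orthogonally into its constant and centred parts. The centred coordinates have the form $\nu_i[f]$, with total variations at most $1$. Apply Lemma C.1 to them with $k=n\rho^2\ge1$, and use the Cauchy–Schwarz inequality for $e$ and for the constant part. This gives, simultaneously for all $g$,
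$$\Big|\sum_i\varepsilon_ig(x_i)\Big|\le Cn\rho^2+Y|g|_X,\qquad\mathbb E_\varepsilon Y\lesssim\sqrt n\,\rho.$$

Let $U$ be the supremum of $\big|n^{-1}|g|_X^2-\|g\|^2_{L^2(p)}\big|$ over $\|g\|_{L^2(p)}\le r$. Symmetrization and contraction give
$$\mathbb EU\lesssim\rho^2+\rho\sqrt{r^2+\mathbb EU},$$
and hence $\mathbb EU\lesssim\rho^2+\rho r$. For $r=C\rho$ with $C$ large, $U\le r^2/2$ with probability at least $1-\delta$. Scaling any $g$ of larger norm down to norm $r$ shows that $\|g\|^2_{L^2(p)}\le2n^{-1}|g|_X^2+r^2$ for all $g$. This proves (16).

*Upper bound.* Constants may now depend on $B$. Choose a deterministic network $f$ with $\|f\|\le B$ and $\|f-s_0\|^2_{L^2(p)}\le1/n$. Our choice of $\beta$ gives $(n/\beta^2)^{d+2}\asymp\beta\asymp n\epsilon_n^2$. By (15) and Markov's inequality, $\|s\|\lesssim1$ and $n^{-1}|s-f|_X^2\lesssim\epsilon_n^2$. By (7), each coordinate of $s-f$ lies in $C\mathcal F$. Applying (16) finishes the upper bound.

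*Lower bound.* We use the standard testing argument of [22, Chapter 2]. Let $p_0$ be the standard Gaussian density. With the cells of Appendix C.3 and small $h$, define
$$p_\omega=p_0+h^{\frac{d+5}2}\sum_z\omega_z\,(\partial_1\chi)\big((\cdot-z)/h\big),\qquad\omega_z\in\{0,1\}.$$
These densities satisfy Assumption 3.2 uniformly.

The score of $p_\omega$ is $-x+\nabla\log(p_\omega/p_0)$. The first term is a network of norm at most $2d$. The second is supported in $Q_0$ and has derivatives of order $k$ bounded by $C_kh^{(d+3)/2-k}$, so its $H^{(d+3)/2}$ norm is bounded. Sampling neurons from the measures given by Lemma C.4 shows that it is an $L^2(p_\omega)$ limit of networks of bounded norm.

On a cell where $\omega$ and $\omega'$ differ, the squared Lebesgue $L^2$ distance between the two scores is at least $ch^{2d+3}$. The Varshamov–Gilbert bound thus gives $\exp(ch^{-d})$ densities whose scores are pairwise at squared distance at least $ch^{d+3}$ in $L^2(Q_0)$. All these densities are bounded below on $Q_0$, and
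$$\mathrm{KL}(p_\omega^{\otimes n}\,\|\,p_0^{\otimes n})\le n\int\frac{(p_\omega-p_0)^2}{p_0}\lesssim nh^{d+5}.$$
Take $h=c'n^{-1/(2d+5)}$ with $c'$ small. By Fano's inequality, every estimator has squared error $\gtrsim h^{d+3}\asymp\epsilon_n^2$ with probability at least $1/2$ under one of these densities. ∎
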